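# A QUADRILATERAL CRITERION FOR PLANAR STEKLOV–POINCARÉ OPERATORS AND THE CONVERGENCE OF NONOVERLAPPING DOMAIN DECOMPOSITION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of gradient-type and Dirichlet–Neumann interface iterations depends on how closely the Steklov–Poincaré operators of two subdomains agree. For symmetric scalar diffusion equations in the plane, we show that this is decided by the effective conductances between pairs of interface arcs. If the ratio of these conductances on the two sides varies by a factor $K$, then the relative condition number of the two operators lies between $K$ and $CK^3$. The coefficient is assumed bounded and uniformly elliptic and the subdomains Lipschitz, but $C$ is an absolute constant. The same estimate holds for all connected circular planar resistor networks, where the exponent 3 is optimal. It also holds for linear finite elements on matching grids with a scalar coefficient, with $C$ depending at most on the smallest angle. For the continuous problem and for networks, we further show that two-electrode potentials and currents determine the largest relative eigenvalue up to an absolute factor. These results give necessary and sufficient conditions for two-subdomain iterations to converge uniformly in the coefficient, the interface, and the mesh.

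**Key words.** domain decomposition, nonoverlapping subdomains, Steklov–Poincaré operator, high contrast, extremal length, planar networks, convergence

**AMS subject classifications.** 65N55, 65N30, 35J25, 31C20, 30C62

## 1. Introduction

A nonoverlapping domain decomposition algorithm joins subdomain solvers by iterating on interface data. Du and Gunzburger [7] derived a family of such algorithms as gradient methods for the interface mismatch, with the aim of coupling existing codes without altering them. Their geometric and mesh-independent convergence results [7, Theorems 2.4, 3.6, and 4.3] rest on the spectral equivalence of the Steklov–Poincaré operators $\mathcal S_1$ and $\mathcal S_2$ of the two subdomains. So does the theory of the Dirichlet–Neumann and Neumann–Neumann methods [3, 4]. For a regular interface and a coefficient that is constant on each side, the equivalence follows from the trace theorem. Subdomains dictated by an application, however, may contain channels and barriers on many scales, and then the trace theorem says little. We ask which pairs of subdomains these algorithms couple efficiently.

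For a constant coefficient in the plane, the answer is classical. The equivalence holds for a closed interface exactly when it is a quasicircle, that is, when quadrilaterals have comparable conformal moduli on its two sides [1, 2, 15, 19]. This geometry enters domain decomposition in [16]. Uniform estimates for discrete quadrilaterals, with bounded weights and degrees, are given in [5]. For variable coefficients, there are sufficient conditions, such as Muckenhoupt conditions [6] and quasi-monotonicity [21]. One can also compute the offending eigenvectors and deflate them [10, 24], which does not say when they occur. Capacitary criteria of Maz'ya's type [14, 18, 23] compare an energy with a mass form and range over arbitrary sets. The Cheeger inequality for two energies in [17] loses the expansion constant of one of the graphs.

We show that the quadrilateral criterion holds for all planar media, with constants independent of the medium. Slow convergence therefore always has a simple witness: one pair of interface arcs that is much better connected through one subdomain than through the other. To our knowledge, no such characterization was known with constants independent of the contrast.

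The classical proofs use conformal mapping, whose distortion estimates degenerate with the contrast. Our proof uses only planarity and the maximum principle. It first reduces arbitrary interface data to data that are monotone along an arc. It then represents both energies of such data on a single tree and compares them there. We borrow the layering of overlap graphs from Gyárfás [12], the idea of a dyadic model for the energy of a positive measure from Wolff's inequality [13], and the Bellman function method from [20]. The form of Theorem 1.2 is modeled on Sawyer's testing conditions [22].

The model problem and the main theorems are given next, and their consequences for the algorithms in section 2. Section 3 contains the comparison on trees. The theorems are proved for networks in section 4 and for the continuous problem in section 5. Section 6 gives examples of sharpness.

**1.1. The model problem.** Consider

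$$-\operatorname{div}(a\nabla u)=F\quad\text{in }\Omega,\qquad u=0\quad\text{on }\Gamma=\partial\Omega, \tag{1.1}$$

where $\Omega\subset\mathbf R^2$ is bounded and simply connected. The matrix $a$ is measurable, symmetric, bounded, and uniformly positive definite. An interface $\Gamma_0$ divides $\Omega$ into $\Omega_1$ and $\Omega_2$, and $\Gamma_i=\partial\Omega_i\cap\Gamma$. We allow both configurations of [7]: either $\Gamma_0$ is a crosscut, or it is a closed curve surrounding $\Omega_1$.

Each closed subdomain is assumed to be a bi-Lipschitz image of a square, or of a square with a square hole if it is annular. The two maps agree on $\Gamma_0$, and a nonempty $\Gamma_i$ corresponds to a side of the square or to the boundary of the hole. Polygonal subdomains qualify. Neither the bounds on $a$ nor the bi-Lipschitz constants enter our estimates.

Define

$$E_i(f)=\langle\mathcal S_if,f\rangle=\min\Big\{\int_{\Omega_i}a\nabla u\cdot\nabla u:\ u=f\text{ on }\Gamma_0,\ u\text{ is constant on }\Gamma_i\Big\}. \tag{1.2}$$

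Here $f\in H_{00}^{1/2}(\Gamma_0)+\mathbf R$ for a crosscut and $f\in H^{1/2}(\Gamma_0)$ for a closed curve. We work modulo constants, so that $\mathcal S_i$ is invertible. For a crosscut, these are the operators of [7], and we close $\Gamma_0$ into a circle by adding one point $*$ that stands for $\Gamma_i$. For a closed curve, $\mathcal S_i^{-1}$ is the usual Neumann solution operator on fluxes of mean zero.

The discrete counterpart of a subdomain is a *network*. By this we mean a finite connected graph with edge conductances $c_e>0$, drawn without crossings in a disc and meeting the circle in $n\ge2$ boundary nodes. Its energy $E(f)=\langle\mathcal Sf,f\rangle$ is the minimum of $\sum_{e=xy}c_e(u(x)-u(y))^2$ over all $u$ with boundary values $f$.

A *pair of planar media* is either a pair of subdomains as above, or a pair of networks with the same boundary nodes in the same cyclic order. The two graphs may be unrelated.

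**1.2. The quadrilateral criterion.** A *quadrilateral* is a pair $q=(I,J)$ of disjoint arcs of the interface circle. The arcs are closed and of positive length in the continuous case, and are nonempty sets of consecutive nodes for networks. The *conductance* of $q$ in medium $i$ is

$$\operatorname{cap}_i(q)=\min\{E_i(f):\ f=0\text{ on }I,\ f=1\text{ on }J\}.$$

It is the reciprocal of an extremal length [8]. We call the minimizer $f_q^i$ the *potential* of $q$. Let

$$m=\inf_q\frac{\operatorname{cap}_2(q)}{\operatorname{cap}_1(q)},\qquad M=\sup_q\frac{\operatorname{cap}_2(q)}{\operatorname{cap}_1(q)},\qquad K=\frac Mm.$$

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the infimum and supremum of $E_2(f)/E_1(f)$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$.

**THEOREM 1.1.** *There is an absolute constant $C$ such that, for every pair of planar media,*

$$M\le\lambda_{\max}\le C\,\frac{M^2}{m},\qquad \frac{m^2}{CM}\le\lambda_{\min}\le m,\qquad K\le\kappa\le CK^3. \tag{1.3}$$

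*For networks with $n$ boundary nodes, one also has $\lambda_{\max}\le CM\log n$, and hence $\kappa\le CK\log^2n$.*

The number $M$ alone does not control $\lambda_{\max}$; see section 6.2. The exact order of $\lambda_{\max}$ is found by passing the potential or the current of a quadrilateral to the other subdomain. With $h_q=\mathcal S_2f_q^2$, let

$$\tau=\sup_q\ \max\left\{\frac{\langle\mathcal S_2f_q^1,f_q^1\rangle}{\langle\mathcal S_1f_q^1,f_q^1\rangle},\ \frac{\langle\mathcal S_1^{-1}h_q,h_q\rangle}{\langle\mathcal S_2^{-1}h_q,h_q\rangle}\right\}.$$

**THEOREM 1.2.** *There is an absolute constant $C$ such that $\tau\le\lambda_{\max}\le C\tau$ for every pair of planar media.*

We do not treat systems, three-dimensional problems, or nonmatching interface grids, and we have not tried to make $C$ small.

**1.3. Notation.** The letters $c$ and $C$ denote positive absolute constants, and $A\asymp B$ means $cA\le B\le CA$. For an energy $E$ and an interface arc $L$, we write $E^L(f)$ for the minimum of $E$ over the functions that agree with $f$ on $L$. A family of sets is *laminar* if any two members are nested or disjoint.

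## 2. Convergence of the domain decomposition algorithms

Throughout this section, $\mathcal S_1$ and $\mathcal S_2$ belong to a pair of planar media.

**2.1. Neumann control.** Given an interface flux $g_k$, let $u_1^k$ and $u_2^k$ solve the two Neumann problems. The gradient iteration (2.8) of [7], with a constant step $\alpha>0$, is

$$g_{k+1}=g_k-\alpha(\mathcal S_1+\mathcal S_2)(u_1^k-u_2^k). \tag{2.1}$$

Its error operator is $I-\alpha\mathcal N$, where $\mathcal N=(\mathcal S_1+\mathcal S_2)(\mathcal S_1^{-1}+\mathcal S_2^{-1})$. We measure errors in the norm $\langle\mathcal S_1^{-1}e,e\rangle^{1/2}$. Let $\kappa_{\mathcal N}(\rho)$ be the condition number of $\mathcal N$ after medium 2 has been multiplied by a jump $\rho>0$. The best constant step then gives the contraction factor $(\kappa_{\mathcal N}(\rho)-1)/(\kappa_{\mathcal N}(\rho)+1)$.

**THEOREM 2.1.** *Let $K_0=\max\{M,1/m\}$.*

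(i) *If $\alpha\le cK_0^{-3}$, each step of (2.1) contracts the error by the factor $1-4\alpha$. If (2.1) converges for every initial guess, then $K_0\le2/\alpha$.*

(ii) *$K\le\sup_{\rho>0}\kappa_{\mathcal N}(\rho)\le CK^3$.*

*Consequently, a family of problems admits a common step and a common contraction factor less than one if and only if $K_0$ is bounded on the family. With the best step for each problem, convergence is uniform over the family and over all jumps $\rho$ if and only if $K$ is bounded.*

*Proof.* The operator $B=\mathcal S_2\mathcal S_1^{-1}$ is self-adjoint for our norm, the extreme points of its spectrum are $\lambda_{\min}$ and $\lambda_{\max}$, and $\mathcal N=2I+B+B^{-1}$. Let $\Theta=\max\{\lambda_{\max},1/\lambda_{\min}\}$. The spectrum of $\mathcal N$ lies in $[4,\,2+\Theta+\Theta^{-1}]$ and contains the right endpoint. By (1.3), $K_0\le\Theta\le CK_0^3$, which gives (i).

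The logarithm of $2+t+t^{-1}$ is a 1-Lipschitz function of $\log t$, so $\kappa_{\mathcal N}(\rho)\le\kappa$. Also $\kappa_{\mathcal N}(\rho)\to\kappa$ as $\rho\to\infty$. Thus (ii) follows from (1.3). $\square$

**2.2. Dirichlet control.** The iteration (4.3) of [7] has an error operator similar to that of (2.1), and so has the same spectrum. The choice $\mathcal P=\mathcal S_1+\mathcal S_2$, $\mathcal Q=\mathcal S_1^{-1}$ in [7, section 4] gives the Dirichlet–Neumann method, whose error operator is $I-\alpha(I+\mathcal S_1^{-1}\mathcal S_2)$. It converges geometrically exactly when $0<\alpha<2/(1+\lambda_{\max})$. Theorem 1.2 therefore yields the following.

**THEOREM 2.2.** *The supremum of the steps for which the Dirichlet–Neumann method converges geometrically lies between $c/(1+\tau)$ and $2/(1+\tau)$.*

**2.3. Finite elements.** Let $a$ be scalar, let $\Gamma_0$ consist of edges of a conforming triangulation, and use continuous piecewise linear functions in (1.2).

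**COROLLARY 2.3.** *If no angle is obtuse, all the preceding theorems hold for the discrete operators with absolute constants. If all angles are at least $\theta$, then Theorems 1.1 and 2.1 hold with constants depending only on $\theta$.*

*Proof.* Let $\bar a$ be the mean of $a$ on a triangle. The energy on that triangle is $\frac12\bar a\sum_e\cot\theta_e\,(\delta_eu)^2$, where $\delta_eu$ is the increment along the edge $e$ and $\theta_e$ is the opposite angle. In the first case, we delete the edges of conductance zero and merge the nodes of $\Gamma_i$ to obtain a network. In the second case, the element energy is comparable to $\bar a\sum_e(\delta_eu)^2$ with constants depending on $\theta$. This replacement gives a network and changes $m$, $M$, $\lambda_{\min}$, and $\lambda_{\max}$ by factors depending only on $\theta$. $\square$

## 3. Comparison of monotone kernels

In this section, an *interval* is a nonempty set of consecutive elements of $X=\{1,\dots,N\}$, and $[s,t]$ is the smallest interval containing $s$ and $t$. A *monotone kernel* is a function $k\ge0$ on intervals that is positive on singletons and satisfies $k(Q)\ge k(Q')$ whenever $Q\subset Q'$. All vectors $\sigma$ are nonnegative, and $\sigma(Q)=\sum_{s\in Q}\sigma_s$. We set

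$$W(\sigma)=\sum_{s,t}k([s,t])\sigma_s\sigma_t,\qquad \gamma(Q)=\min\{W(\sigma):\ \operatorname{supp}\sigma\subset Q,\ \sigma(Q)=1\}.$$

Two kernels $k_1,k_2$ may have unrelated scales. The first lemma shows that a single tree nevertheless represents both.

**LEMMA 3.1.** *For any two monotone kernels, there exist a laminar family $\mathcal T$ of intervals, containing $X$ and all singletons, and weights $w_1,w_2\ge0$ on $\mathcal T$, positive on singletons, such that*

$$W_i(\sigma)\asymp V_i(\sigma):=\sum_{P\in\mathcal T}w_i(P)\sigma(P)^2\qquad\text{for all }\sigma\ge0,\quad i=1,2.$$

*Proof. Step 1: a forest for each kernel.* Fix one kernel $k$, and choose an integer $j_0$ with $22^{j_0}$ at most the least positive value of $k$. For $j\ge j_0$, call $Q$ a *$j$-interval* if $k(Q)\ge22^j$. Let $B_j(\sigma)$ be the sum of $\sigma_s\sigma_t$ over the pairs for which $[s,t]$ is a $j$-interval. Then $W\asymp\sum_{j\ge j_0}22^jB_j$.

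A *cut* is a half-integer. It *splits* an interval that has elements on both sides of it. Choose sets of cuts $Z_{j_0}\subset Z_{j_0+1}\subset\cdots$ such that $Z_j$ is maximal subject to the condition that no $j$-interval is split by two of its members. This is possible because a $(j+1)$-interval is a $j$-interval. The set $Z_j$ divides $X$ into intervals. Discard those that are singletons with $k<22^j$, and call the others *cells of generation $j$*.

Every $j$-interval is covered by one cell or by two adjacent cells. Conversely, every cell $[s,t]$ is a union of at most two $j$-intervals. This is clear for $s=t$. If a cut $z$ splits $[s,t]$, maximality gives a $j$-interval split both by $z$ and by a member of $Z_j$. That interval contains $[s,z+\frac12]$ or $[z-\frac12,t]$. In particular, $\{s\}$ is a $j$-interval. Let $[s,r]$ be the longest $j$-interval in the cell that starts at $s$. If $r<t$, the cut $z=r+\frac12$ shows that $[r,t]$ is a $j$-interval.

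It follows that $\frac13B_j\le\sum_Y\sigma(Y)^2\le2B_j$, where $Y$ runs over generation $j$. Writing $j(Y)$ for the generation of $Y$, we get

$$W(\sigma)\asymp U(\sigma):=\sum_Y22^{j(Y)}\sigma(Y)^2.$$

Each cell of generation $j+1$ lies in a cell of generation $j$, of which we call it a *child*. Cells of different generations are regarded as distinct. They form a finite forest.

*Step 2: merging the forests.* We construct a laminar family $\mathcal T$ with the following property.

(A) Every cell $Y$ of either forest contains at most nine disjoint members of $\mathcal T$ which, together with at most two children of $Y$, cover $Y$.

For each forest, we maintain a family of pairwise disjoint *active* intervals. Each active interval is contained in a cell, its *owner*, and every child of the owner is either contained in it or disjoint from it. Initially the roots are active and own themselves.

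One round proceeds as follows. Call an active interval *maximal* if it is not a proper subset of an active interval of the other family. Let $Z$ consist of the cuts at the two ends of every maximal interval. A cut of $Z$ that splits a maximal interval $A$ is an end of an interval of the other family that protrudes from $A$. Hence at most two cuts split $A$. An active interval that is not maximal lies in a maximal one and is not split.

Divide the maximal intervals by $Z$ and put the resulting *pieces* in $\mathcal T$. Any two of these pieces are equal or disjoint. Then deactivate each maximal $A$, and *visit* every child of its owner that lies in $A$. To visit a cell $Y$ means to do three things:

- Remove from $Y$ the children split by $Z$. There are at most two.
- Divide the remainder by $Z$ into at most three intervals, and make them active with owner $Y$.
- Visit the removed children.

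These operations preserve the stated properties of active intervals. Every cell other than a root is visited once, and every round deactivates an interval, so the process ends. All intervals active after a round lie in pieces of that round. Hence $\mathcal T$ is laminar. A cell owns at most three active intervals, each of which is eventually divided into at most three pieces. This proves (A).

*Step 3: the weights.* For either kernel, let $V(\sigma)=\sum_Y22^{j(Y)}\sum_P\sigma(P)^2$, where $P$ runs over the pieces assigned to $Y$ in (A). The Cauchy–Schwarz inequality with eleven terms gives

$$V\le U\le11V+\tfrac{11}{22}U.$$

Thus $V\asymp W$. Finally, adjoin $X$ and the singletons to $\mathcal T$, and add $k(\{s\})$ to the weight of $\{s\}$. This adds at most $W$ to $V$. $\square$

**LEMMA 3.2.** *If $m\gamma_1(Q)\le\gamma_2(Q)\le M\gamma_1(Q)$ for all intervals $Q$, with $m>0$, then $W_2(\sigma)\le C(M^2/m)W_1(\sigma)$ for all $\sigma\ge0$.*

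*Proof.* By Lemma 3.1, we may assume that $W_i=V_i$, after changing $m$ and $M$ by absolute factors. For weights $w$ on $\mathcal T$ and $P\in\mathcal T$, let

$$c(w,P)=\min\Big\{\sum_{P'\subset P}w(P')\sigma(P')^2:\ \sigma(P)=1\Big\}.$$

The children of $P$ in $\mathcal T$ partition $P$. Hence

$$c(w,P)=w(P)+c^\circ(w,P),\qquad \frac1{c^\circ(w,P)}=\sum_{P'\text{ child of }P}\frac1{c(w,P')}, \tag{3.1}$$

with $c^\circ=0$ on singletons. If $b_i(P)=\sum_{P'\supsetneq P}w_i(P')$, then $\gamma_i(P)=b_i(P)+c(w_i,P)$.

*Step 1: balancing the weights.* Put $\mu=m/4$ and $\nu=4M$. Working from the singletons upward, we choose weights $w_i'\ge0$ so that the numbers $c_i(P)=c(w_i+w_i',P)$ satisfy

$$\mu c_1(P)\le c_2(P)\le\nu c_1(P). \tag{3.2}$$

If (3.2) holds for the children of $P$, then by (3.1) it holds for the corresponding numbers $c_i^\circ(P)$. Now add $w_1(P)$ and $w_2(P)$. If the upper inequality fails, choose $w_1'(P)$ to make it an equality. If the lower one fails, choose $w_2'(P)$ to make it an equality. All other added weights are zero. In every case,

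$$w_1'(P)\le w_2(P)/\nu,\qquad w_2'(P)\le\mu w_1(P). \tag{3.3}$$

We claim that

$$\begin{aligned} w_1'(P)>0\ &\Longrightarrow\ b_2(P)+w_2(P)\le2Mb_1(P),\\ w_2'(P)>0\ &\Longrightarrow\ b_1(P)+w_1(P)\le(2/m)b_2(P).\end{aligned} \tag{3.4}$$

First observe that, if (3.4) holds for all members of a subfamily $\mathcal T'$, then

$$\sum_{P\in\mathcal T'}w_i'(P)\sigma(P)^2\le\tfrac12V_i(\sigma),\qquad i=1,2. \tag{3.5}$$

Indeed, fix $s,t$, and let $P$ be the smallest member of $\mathcal T'$ that contains both and has $w_1'(P)>0$, if there is one. By (3.3) and (3.4), the coefficient of $\sigma_s\sigma_t$ on the left is at most $(b_2(P)+w_2(P))/\nu\le b_1(P)/2$. Its coefficient in $V_1$ is at least $b_1(P)$. The case $i=2$ is symmetric.

We prove (3.4) by induction. Suppose that it holds strictly below $P$ and that $w_1'(P)>0$. Then $w_2'(P)=0$, and (3.5) gives $c_2(P)\le2\gamma_2(P)\le2M\gamma_1(P)$. Therefore

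$$c(w_1,P)\le c_1(P)=c_2(P)/\nu\le\gamma_1(P)/2.$$

It follows that $\gamma_1(P)\le2b_1(P)$, and so $b_2(P)+w_2(P)\le\gamma_2(P)\le2Mb_1(P)$. The second implication is symmetric. Thus (3.5) holds with $\mathcal T'=\mathcal T$.

*Step 2: a Bellman function.* On the convex cone $0\le\mu x\le y\le\nu x$, define

$$\Phi(x,y)=\Big(\frac2{\mu x}-\frac1y\Big)^{-1},\qquad\Phi(0,0)=0.$$

Then $\mu x/2\le\Phi\le\mu x$. With $\delta=(\mu/2\nu)^2$, this gives

$$\partial_x\Phi=\frac{2\Phi^2}{\mu x^2}\le2\mu,\qquad\partial_y\Phi=-\frac{\Phi^2}{y^2}\le-\delta.$$

Write $\tilde w_i=w_i+w_i'$, $\Phi_P=\Phi(c_1(P),c_2(P))$, and $\Phi_P^\circ=\Phi(c_1^\circ(P),c_2^\circ(P))$. Integration along a segment in the cone yields

$$\Phi_P\le\Phi_P^\circ+2\mu\tilde w_1(P)-\delta\tilde w_2(P).$$

Since $1/\Phi$ is linear in $(1/x,1/y)$, (3.1) shows that $1/\Phi_P^\circ$ is the sum of $1/\Phi_{P'}$ over the children of $P$, unless $P$ is a singleton. By the Cauchy–Schwarz inequality, for every $P$,

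$$\Phi_P\,\sigma(P)^2\le\sum_{P'\text{ child of }P}\Phi_{P'}\,\sigma(P')^2+\big(2\mu\tilde w_1(P)-\delta\tilde w_2(P)\big)\sigma(P)^2.$$

Summing over $\mathcal T$ and using (3.5), we obtain $0\le\Phi_X\sigma(X)^2\le3\mu V_1(\sigma)-\delta V_2(\sigma)$. Hence $V_2\le12(\nu^2/\mu)V_1$. $\square$

**LEMMA 3.3.** *If $\gamma_2(Q)\le M\gamma_1(Q)$ for all intervals $Q$, then $W_2(\sigma)\le CM\log(2N)\,W_1(\sigma)$ for all $\sigma\ge0$.*

*Proof.* Since $k_2\le\gamma_2\le M\gamma_1$, it suffices to estimate $\sum_{s,t}\gamma_1([s,t])\sigma_s\sigma_t$. The diagonal terms contribute at most $W_1(\sigma)$.

Bisect $X$ repeatedly, and consider an interval $P$ with halves $P'$ and $P''$. For $s\in P$, let $\beta_s$ be the value of $\gamma_1$ on the interval running from $s$ to the bisecting cut. Then $\beta$ is monotone on each half, and $\gamma_1([s,t])\le\min\{\beta_s,\beta_t\}$ for $s\in P'$, $t\in P''$. Let $Q_j'\subset P'$ and $Q_j''\subset P''$ be the intervals on which $2^j\le\beta<2^{j+1}$. For either of them, $2^j\sigma(Q)^2\le W_1(\sigma1_Q)$. The pairs in $P'\times P''$ therefore contribute at most

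$$2\sum_{j,l}2^{-|j-l|/2}\,\big(2^{j/2}\sigma(Q_j')\big)\big(2^{l/2}\sigma(Q_l'')\big)\le CW_1(\sigma1_P).$$

Each of the $\lceil\log_2N\rceil$ generations of bisection thus contributes at most $CW_1(\sigma)$. $\square$

## 4. The case of networks

**4.1. Conjugate networks and monotone data.** Let $x_1,\dots,x_n$ be the boundary nodes, and let $y_k$ be a point of the circle between $x_k$ and $x_{k+1}$. The dual graph, with conductances $1/c_e$, is a network with boundary nodes $y_k$. We mark its energy and conductances with an asterisk. For a function $g$ on the $y_k$, put

$$g'(x_k)=g(y_k)-g(y_{k-1}),\qquad[f,g]=\sum_kf(x_k)g'(x_k).$$

Flows without interior sources are exactly the increments of functions on the dual graph. Thomson's principle therefore gives $E^*(g)=\langle\mathcal S^{-1}g',g'\rangle$, so that

$$E(f)=\sup_g\frac{[f,g]^2}{E^*(g)}. \tag{4.1}$$

For $q=(I,J)$, let $q^*=(I^*,J^*)$ consist of the two arcs of dual nodes that lie between $I$ and $J$. Every dual quadrilateral arises in this way. The next lemma is standard.

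**LEMMA 4.1.** *The potential $f_q$ is monotone along both arcs from $I$ to $J$. Moreover, $\operatorname{cap}(q)\operatorname{cap}^*(q^*)=1$, and the potential $g$ of $q^*$ satisfies $g'=\pm\mathcal Sf_q/\operatorname{cap}(q)$.*

*Proof.* Let $u$ be the extension of $f_q$ of least energy, so that $0\le u\le1$. For $0<t<1$, the maximum principle shows that every component of $\{u>t\}$ meets $J$ and every component of $\{u<t\}$ meets $I$. Suppose that $x$ precedes $\tilde x$ on an arc from $I$ to $J$ and that $u(x)>t>u(\tilde x)$. Then there are disjoint paths from $x$ to $J$ and from $\tilde x$ to $I$. Their endpoints interlace, contrary to planarity.

Now let $g'=\mathcal Sf_q$. Then $g$ is constant on $I^*$ and on $J^*$, and the two values differ by $\operatorname{cap}(q)$. If $\psi$ vanishes on $I^*\cup J^*$, summation by parts gives $E^*(g,\psi)=[f_q,\psi]=0$. Thus $g$ is an affine function of the potential of $q^*$, and $\operatorname{cap}(q)^2\operatorname{cap}^*(q^*)=E^*(g)=\operatorname{cap}(q)$. $\square$

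Let $\Lambda$ be the least number such that, for every arc $L$ of nodes or of dual nodes, respectively,

$$E_2^L(f)\le\Lambda E_1^L(f),\qquad(E_1^*)^L(g)\le\Lambda(E_2^*)^L(g) \tag{4.2}$$

whenever $f$ or $g$ is monotone along $L$.

**LEMMA 4.2.** $\Lambda\le C\min\{M^2/m,\ \tau,\ M\log n\}$.

*Proof.* Let $L$ have the nodes $z_0,\dots,z_N$. A Schur complement of a graph Laplacian is a graph Laplacian. Hence $E^L(f)=\sum_{p<r}\omega_{pr}(f(z_r)-f(z_p))^2$ with $\omega_{pr}\ge0$. In terms of $\sigma_s=f(z_s)-f(z_{s-1})$, this is $W(\sigma)$ for the monotone kernel

$$k([s,t])=\sum_{p<s,\ r\ge t}\omega_{pr},\qquad s\le t.$$

To $Q=[s,t]$ we associate the quadrilateral $q=(\{z_0,\dots,z_{s-1}\},\{z_t,\dots,z_N\})$. Its potential has nonnegative increments by Lemma 4.1, so $\gamma(Q)=\operatorname{cap}(q)$. Lemmas 3.2 and 3.3 now give the first inequality of (4.2) with the constants $CM^2/m$ and $CM\log n$.

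For the constant $C\tau$, consider the kernel $k_3=k_1+k_2/\tau$. Testing with $f_q^1$ shows that $\gamma_1\le\gamma_3\le2\gamma_1$. Lemma 3.2 gives $W_2/\tau\le W_3\le CW_1$.

By Lemma 4.1, $\operatorname{cap}_1^*(q^*)/\operatorname{cap}_2^*(q^*)=\operatorname{cap}_2(q)/\operatorname{cap}_1(q)$. The second quotient in the definition of $\tau$ equals $E_1^*(g)/E_2^*(g)$, where $g$ is the potential of $q^*$ for $E_2^*$. The same argument therefore applies to the pair $(E_2^*,E_1^*)$ and gives the second inequality. $\square$

**4.2. Reduction to monotone data.** A *chord* is a pair of points on a line. Two chords *cross* if their endpoints interlace. Let $\mathcal A$ and $\mathcal B$ be finite families of chords, with all endpoints distinct and no crossings within either family. A *block* consists of a segment $L$, some chords of one family having exactly one endpoint in $L$, and some chords of the other family having both endpoints in $L$.

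**LEMMA 4.3.** *There is a collection of blocks such that every crossing pair belongs to some block and every chord belongs to at most three blocks.*

*Proof.* We use the layering of [12] on each component of the crossing graph. Take as root the chord with the leftmost endpoint, and let $\mathcal D_k$ be the set of chords at distance $k$ from it. The graph is bipartite, so each layer lies in one family, and crossings occur only between consecutive layers. The root and $\mathcal D_1$ form a block, with $L$ the segment spanned by the root.

For $k\ge1$, the endpoints of the chords in $\mathcal D_0\cup\dots\cup\mathcal D_{k-1}$ divide the line into segments. These chords form a connected set, and a chord of $\mathcal D_{k+1}$ crosses none of them. It therefore encloses either all their endpoints or none. The choice of root excludes the first case, so the chord lies in one segment. A chord of $\mathcal D_k$ crosses a chord of $\mathcal D_{k-1}$, so its endpoints lie in different segments.

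For each segment $L$, form a block from the chords of $\mathcal D_k$ with an endpoint in $L$ and the chords of $\mathcal D_{k+1}$ in $L$. These blocks contain all crossings between the two layers. A chord is used at most twice with the next layer and once with the preceding layer. $\square$

**LEMMA 4.4.** $\lambda_{\max}\le9\Lambda$.

*Proof.* By (4.1), it suffices to prove that

$$|[f,g]|\le3\sqrt\Lambda\,E_1(f)^{1/2}E_2^*(g)^{1/2}. \tag{4.3}$$

Divide the circle into $2n$ arcs, one around each $x_k$ and each $y_k$. Extend $f$ continuously so that it is constant on the arcs around the $x_k$ and linear on the others. Extend $g$ with the roles reversed. Then $[f,g]=\oint f\,dg$, and each of the two functions is constant wherever the other varies.

*Step 1: strips.* Let $u$ be the minimizer for $E_1(f)$, taken linear along edges. Regard the energy of each edge as spread uniformly along it. After a homeomorphism, the disc is a square and the edges are polygonal. Extend $u$ to a continuous function with boundary values $f$ that is piecewise linear on some triangulation.

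Let $t_0<t_1<\cdots$ be the values of $u$ at the vertices of the triangulation. A component of $\{t_{l-1}<u<t_l\}$ contains no vertex. It is therefore either an annulus or a *strip*, whose two *ends* are open boundary segments on which $f$ is strictly monotone. For a strip $\xi$, let $d_\xi=t_l-t_{l-1}$, and let $e_\xi$ be the energy of $u$ in $\xi$.

The middle level curve of $\xi$ is a crosscut. Hence there is a continuous function $\varphi_\xi$ that equals $u-t_{l-1}$ on $\xi$, zero on one side of $\xi$, and $d_\xi$ on the other. On the circle, $f-\sum_\xi\varphi_\xi$ is constant. A signed sum of some of the $\varphi_\xi$ has gradient $\pm\nabla u$ on the chosen strips and zero elsewhere. Thus, for every subfamily $\mathcal A'$ of the family $\mathcal A$ of strips and every choice of signs,

$$E_1\Big(\sum_{\xi\in\mathcal A'}\pm\varphi_\xi\Big)\le\sum_{\xi\in\mathcal A'}e_\xi,\qquad\sum_{\xi\in\mathcal A}e_\xi\le E_1(f). \tag{4.4}$$

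The same construction for $g$ and $E_2^*$ gives strips $\eta\in\mathcal B$, with functions $\psi_\eta$, heights $d_\eta$, and energies $e_\eta$.

All ends are pairwise disjoint. Cut the circle at a point lying in no end, and regard the strips as chords. Within each family there are no crossings. Moreover, $[\varphi_\xi,\psi_\eta]=\pm d_\xi d_\eta$ if $\xi$ crosses $\eta$, and it is zero otherwise. Hence

$$|[f,g]|\le\sum_{\xi\text{ crosses }\eta}d_\xi d_\eta. \tag{4.5}$$

*Step 2: one block.* Take a block $(L,\mathcal A',\mathcal B')$ from Lemma 4.3 that contains a crossing. Suppose first that the strips of $\mathcal B'$ have both ends in $L$. Shrink $L$ to the smallest closed segment containing these ends, and drop the strips of $\mathcal A'$ that no longer have an end in $L$. No crossing is lost.

Each remaining $\xi$ has exactly one end in $L$. We can therefore choose signs so that $F=\sum_{\mathcal A'}\pm\varphi_\xi$ is nondecreasing along $L$. Let $G=\sum_{\mathcal B'}(\pm\psi_\eta+\text{const})$, with each summand nonnegative and zero outside $L$. Then

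$$\Sigma:=\sum_{\substack{\xi\in\mathcal A',\ \eta\in\mathcal B'\\ \xi\text{ crosses }\eta}}d_\xi d_\eta=\oint G\,dF=|[F,G]|.$$

The segment $L$ begins and ends in arcs around nodes $x_k$, and we identify it with the nodes whose arcs it meets. The pairing $[F,G]$ depends only on the values of $F$ there. By (4.1), (4.2), and (4.4),

$$\Sigma^2\le E_2^L(F)\,E_2^*(G)\le\Lambda E_1(F)\,E_2^*(G)\le\Lambda\sum_{\mathcal A'}e_\xi\sum_{\mathcal B'}e_\eta. \tag{4.6}$$

If instead the strips of $\mathcal A'$ have both ends in $L$, we make $G$ monotone along $L$ and $F$ zero outside $L$. Then $\Sigma^2\le E_1(F)\,(E_1^*)^L(G)\le\Lambda E_1(F)\,E_2^*(G)$, and the final bound in (4.6) holds again.

*Step 3: summation.* Sum the square roots of (4.6) over the blocks. Each strip occurs at most three times, so (4.5), the Cauchy–Schwarz inequality, and (4.4) give (4.3). $\square$

*Proof of Theorems 1.1 and 1.2 for networks.* The inequality $\mathcal S_2\le\lambda_{\max}\mathcal S_1$ implies $\operatorname{cap}_2\le\lambda_{\max}\operatorname{cap}_1$ and $\mathcal S_1^{-1}\le\lambda_{\max}\mathcal S_2^{-1}$. Hence $M\le\lambda_{\max}$ and $\tau\le\lambda_{\max}$. The upper bounds on $\lambda_{\max}$ follow from Lemmas 4.2 and 4.4. Exchanging the two media gives the bounds on $\lambda_{\min}$, and those on $\kappa$ follow. $\square$

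## 5. The continuous case

A bi-Lipschitz change of variables preserves the class of coefficients and all the quantities in the theorems. We may therefore take each $\Omega_i$ to be the square or the perforated square of section 1.1. We omit the index $i$ where possible.

**5.1. The conjugate problem.** Let $[f,g]=\oint f\,dg$, extended by continuity to $f$ in the trace space and $g\in H^{1/2}(\Gamma_0)$. Writing divergence-free fields through stream functions, we obtain (4.1) with

$$E^*(g)=\langle\mathcal S^{-1}g',g'\rangle=\min\Big\{\int_{\Omega_i}\frac{a}{\det a}\nabla v\cdot\nabla v:\ v=g\text{ on }\Gamma_0\Big\}.$$

On the perforated square, $v$ is single-valued because the net flux is zero.

The potentials of quadrilaterals, for both $E$ and $E^*$, solve mixed boundary value problems. They belong to $W^{1,p}$ for some $p>2$ [11], and so are continuous up to the boundary. Lemma 4.1 now holds with the same proof. For the maximum principle, note that replacing $u$ by $t$ on a component of $\{u>t\}$ that misses $J$ would lower the energy. The replacement also keeps $u$ constant on the connected set $\Gamma_i$ when this is required.

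**5.2. Monotone data.** For $E$, we consider proper closed arcs $L$ that contain $*$ at most as an endpoint. For $E^*$, we consider those that do not contain $*$.

**LEMMA 5.1.** *For such arcs, (4.2) holds with $\Lambda=C\min\{M^2/m,\tau\}$ for all Lipschitz functions that are monotone along $L$ and constant near its endpoints.*

*Proof.* We treat $E$; the proof for $E^*$ is the same, by Lemma 4.1. The form $E^L$ does not increase under truncation, vanishes on constants, and is equivalent to the square of an $H^{1/2}$ seminorm. It is thus a regular Dirichlet form on $L$, where the point $*$, if present, is given positive mass. By the Beurling–Deny formula [9, section 3.2], it is the sum of a strongly local part and a jump part.

The local part vanishes. Indeed, for Lipschitz $f$, the local energies of $r^{-1}\sin rf$ and $r^{-1}\cos rf$ add up to that of $f$, while both functions tend to zero in $H^{1/2}$ as $r\to\infty$. Hence there is a measure $\omega\ge0$ such that, for continuous $f$ of finite energy,

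$$E^L(f)=\iint_{x<y}(f(y)-f(x))^2\,d\omega(x,y). \tag{5.1}$$

Choose points $z_0<\dots<z_N$ in the interior of $L$. For $Q=[s,t]$ with $s\le t$, let $q(Q)$ consist of the part of $L$ up to $z_{s-1}$ and the part from $z_t$ on. Let $k^\circ(Q)=\omega\{x\le z_{s-1},\ y\ge z_t\}$. Define $k(Q)=k^\circ(Q)$ if $s<t$, and $k(\{s\})=\operatorname{cap}(q(\{s\}))$. Since $k^\circ\le k$, this is a monotone kernel.

Suppose that $f$ is continuous, nondecreasing, and constant on each side of $[z_0,z_N]$. Write $f=\text{const}+\sum_sf_s$, where $f_s$ varies only on $[z_{s-1},z_s]$ and increases there by $\sigma_s$. We have $E^L(f_s,f_t)\ge k([s,t])\sigma_s\sigma_t$ for all $s,t$. Also, $f(y)-f(x)$ is the sum of the $\sigma_s$ over the subintervals contained in $[x,y]$, plus at most two increments $f_s(y)-f_s(x)$. Therefore

$$W(\sigma)\le E^L(f)\le3W(\sigma)+3\sum_sE^L(f_s). \tag{5.2}$$

In particular, the monotone function $f^\sigma=\sum_s\sigma_sf_{q(\{s\})}$ satisfies $E^L(f^\sigma)\le6W(\sigma)$. Combining this with the first inequality of (5.2) for the potential of $q(Q)$, we get

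$$\gamma(Q)\le\operatorname{cap}(q(Q))\le6\gamma(Q).$$

Similarly, $k_3=k_1+k_2/\tau$ satisfies $\gamma_1\le\gamma_3\le12\gamma_1$. Lemma 3.2 gives $W_2\le C\min\{M^2/m,\tau\}W_1$.

Now take $f$ as in the statement, and form $f^\sigma$ from its increments using the potentials of medium 2. Then

$$E_2^L(f^\sigma)\le6W_2(\sigma)\le C\min\{M^2/m,\tau\}\,E_1^L(f).$$

As the partition is refined, $f^\sigma$ converges uniformly on $L$ to $f$ minus a constant. Fatou's lemma in (5.1) completes the proof. $\square$

**5.3. General data.** It remains to prove (4.3), and it suffices to do so for a dense set of pairs. Start with piecewise linear $f$ and $g$, with $f$ constant near $*$ in the case of a crosscut.

Divide $\Gamma_0$ into an even number of equal short arcs. Compose $f$ with the map that collapses the odd arcs and stretches the even ones by a factor of two. Treat $g$ in the same way with the parities exchanged. As the arcs shrink, the new functions remain uniformly Lipschitz and converge uniformly. They therefore converge in the trace norms. So we may assume that each of $f$ and $g$ is constant wherever the other varies.

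Choose piecewise linear admissible extensions $u$ and $v$ whose energies exceed $E_1(f)$ and $E_2^*(g)$ by at most $\epsilon$. If there is a hole, extend $v$ into it piecewise linearly, and count no energy there. Step 1 of Lemma 4.4 applies, with $\epsilon$ added to the total energies. Each $\varphi_\xi$ is constant on $\Gamma_1$, since no strip of $u$ meets $\Gamma_1$.

In the case of a crosscut, cut the boundary of the square at an endpoint of the side $\Gamma_i$. A segment $L$ spanned by ends of strips of $v$ then contains $*$ at most as an endpoint. A segment spanned by ends of strips of $u$ avoids $*$. In both cases, the monotone function in Step 2 is constant near the endpoints of $L$. Lemma 5.1 therefore justifies (4.6), and Step 3 is unchanged.

Letting $\epsilon\to0$ gives (4.3). Theorems 1.1 and 1.2 follow as at the end of section 4. $\square$

## 6. Sharpness of the estimates

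Fix an integer $R\ge2$. Starting from $[0,1]$, remove from each interval an open middle *gap* of relative length $R^{-2}$, and do this $R^2$ times. The *Cantor intervals* of generation $j\le R^2$ have length $\ell_j=2^{-j}(1-R^{-2})^j\ge2^{-j}/4$. Take all their endpoints as boundary nodes, interpolate linearly between nodes, and put

$$\mathsf P(f)=\int_0^1|f'|^2,\qquad\mathsf H(f)=\sum_{[x,y]\text{ Cantor interval}}\frac{(f(y)-f(x))^2}{y-x}.$$

The edges of $\mathsf H$ are nested or disjoint, so $\mathsf P$ and all positive combinations of $\mathsf P$ and $\mathsf H$ are energies of networks. For $f(x)=x$, we have $\mathsf P(f)=1$ and $\mathsf H(f)\ge R^2/4$.

**LEMMA 6.1.** *For nodes $x<y$, there is a function $f$, equal to 0 up to $x$ and to 1 from $y$ on, with $(\mathsf P+\mathsf H)(f)\le CR/(y-x)$. There is another such function with $(R^{-2}\mathsf P+\mathsf H)(f)\le C/(y-x)$.*

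*Proof.* Consider the smallest Cantor interval containing $[x,y]$. Either it equals $[x,y]$, or $[x,y]$ consists of its gap and of end segments of its two children. Since $\ell_{j+1}\ge\ell_j/3$, the interval $[x,y]$ contains a gap or a Cantor interval $A$ with $|A|\ge(y-x)/9$. We let $f$ vary only in $A$. The Cantor intervals containing $A$ then contribute at most $2/|A|$ to $\mathsf H(f)$.

If $A$ is a gap, or lies in one of the last $R$ generations, take $f$ linear on $A$. Each generation inside $A$ contributes at most $1/|A|$. Otherwise, take $f'$ constant on the gaps of the first $R$ generations inside $A$ and zero elsewhere. These gaps have total length at least $|A|/(4R)$, so $\mathsf P(f)\le4R/|A|$. Each of these $R$ generations contributes at most $4/|A|$ to $\mathsf H(f)$, and later generations contribute nothing. This proves the first assertion.

For the second, put the whole increment on $A$ if $A$ is a single edge, and on its middle gap otherwise. $\square$

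**6.1. Example 1: the exponent 3.** Place two copies of the construction on $[0,1]$ and $[1,2]$, marked by one and two primes, and let

$$E_1=\mathsf P'+(\mathsf P''+\mathsf H''),\qquad E_2=(\mathsf P'+\mathsf H')+R\,\mathsf P''.$$

For either of the paths $\mathsf P'+\mathsf P''$ and $\mathsf P'+R\mathsf P''$, the potential of a quadrilateral is a constant plus at most three linear ramps on disjoint segments, each within one copy.

Start from the path $\mathsf P'+\mathsf P''\le E_1$, and replace the ramps in the first copy by those of Lemma 6.1. This gives $\operatorname{cap}_2\le CR\operatorname{cap}_1$. Start instead from $\mathsf P'+R\mathsf P''\le E_2$, and replace the ramps in the second copy. This gives $\operatorname{cap}_1\le C\operatorname{cap}_2$. Thus $K\le CR$.

On the other hand, the functions $\min\{x,1\}$ and $\max\{x,1\}$ show that $\lambda_{\max}\ge R^2/4$ and $\lambda_{\min}\le4/R$. Hence $\kappa\ge R^3/16\ge cK^3$, and the exponent in (1.3) cannot be lowered for networks.

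**6.2. Example 2: one-sided bounds.** Let $E_1=\mathsf P$ and $E_2=R^{-2}\mathsf P+\mathsf H$. The second part of Lemma 6.1 gives $M\le C$ in the same way, while $\lambda_{\max}\ge R^2/4$. There are $n=2^{R^2+1}$ nodes. Thus the logarithm in $\lambda_{\max}\le CM\log n$ is needed, and $\tau$ cannot be replaced by $M$ in Theorem 1.2.

**6.3. Example 3: planarity.** Let $n\ge4$ be even, and let $E_2$ be the energy of the complete graph on $x_1,\dots,x_n$ with unit conductances. Obtain $E_1$ by lowering the conductances between nodes of opposite parity to $1/n$. Then

$$\operatorname{cap}_1(I,J)\le\operatorname{cap}_2(I,J)\le n\min\{|I|,|J|\}.$$

If both arcs have at least two nodes, the complete graph on the odd nodes gives $\operatorname{cap}_1(I,J)\ge n\min\{|I|,|J|\}/12$. In the remaining case, note that the Laplacian of $E_1$ has eigenvalue 1 on the alternating vector and that its other nonzero eigenvalues are at least $n/2$. All effective resistances are therefore at most $8/n$, so $\operatorname{cap}_1(I,J)\ge n/8$.

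Thus $1\le m\le M\le12$, whereas the alternating vector gives $\lambda_{\max}\ge n$. Without planarity, the quadrilateral criterion fails by a factor of order $n$.
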